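# Uniform Multiobjective Strategy Synthesis for Probabilistic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** By Ornstein's theorem, one memoryless strategy maximizes a nonnegative reward with finite optimal values, up to a factor $1-\varepsilon$, from every state of a countable Markov decision process (MDP). This is why one determinization of a probabilistic program can serve all inputs. We determine what replaces the theorem for $n$ such objectives, where the task is to meet feasible, input-dependent lower bounds on all of them. Mixing finitely many memoryless strategies can lose a factor $n$. Mixing finitely many strategies with $2^n-1$ memory modes, one flag per objective, achieves the factor $1-\varepsilon$, and no smaller number of modes works for all programs and all $\varepsilon$. For fixed $n$, the worst-case number of strategies to be mixed is $\varepsilon^{-(n-1)+o(1)}$. If all memory may be overwritten, the worst-case total number of modes is $\varepsilon^{-(n-1)/2}$ up to a polylogarithmic factor, essentially the number of vertices needed to approximate a single Pareto front. The upper bounds are independent of the program and need no termination assumption.

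## 1 Introduction

A probabilistic program with nondeterministic choices describes a family of planning problems, one for each input. *Programmatic strategy synthesis* [3] solves the whole family at once. It strengthens the guards of the choices, and the resulting *determinization* is a strategy for every input. Behind this lies a theorem of Ornstein [19]: if the optimal expected value of a nonnegative objective is finite everywhere, then a single memoryless strategy obtains a $(1-\varepsilon)$-fraction of it everywhere.

Verscht et al. [23] extend program-level reasoning to several objectives $f_1,\dots,f_n$. Their transformer $\mathsf{mop}$ describes the Pareto front symbolically, for all inputs. Their stated aim is a determinization that meets lower bounds $g_1,\dots,g_n$, and for this they introduce *mixed determinizations*, which choose at random among finitely many pure ones. Their synthesis results, however, concern one fixed input. Different inputs have different fronts, and the ingredients of the mixture change with them.

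We therefore ask: *can one finite refinement of a program nearly meet a multiobjective specification on all inputs, and how large must it be?*

Mixed determinizations cannot do this, even if their initial coin may depend on the input. The obstruction is that the objectives can have very different magnitudes in different states. We show that it is removed by one Boolean flag per objective, which records whether the objective is still worth pursuing.

We then determine the size of the refinement. Approximating one convex front in $\mathbb R^n$ can take about $\varepsilon^{-(n-1)/2}$ vertices. A program has infinitely many fronts, each built from those of its successor states, so one would expect approximation errors to accumulate along executions. We show that nearly the same number nevertheless suffices for all fronts together.

**Contributions.** Consider $n$ nonnegative objectives to be maximized, each with finite optimal value on every input.

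- We prove a multiobjective version of Ornstein's theorem. There are $O(\varepsilon^{-1}\log(4n/\varepsilon))^{n-1}$ deterministic strategies with $2^n-1$ modes each whose mixtures meet every feasible specification up to $1-\varepsilon$ on all inputs (Theorem 4.4).
- We show that $2^n-1$ is exactly the number of modes needed for this. Without memory, the best worst-case factor is $1/n$ (Theorem 4.5).
- We construct a single strategy with $O_n(\varepsilon^{-(n-1)/2}\log^{3n+1}(1/\varepsilon))$ modes that gives the same guarantee from a random initial mode (Theorem 5.1). Both exponents, $n-1$ and $(n-1)/2$, are optimal (Theorem 5.2).
- We obtain approximating polytope invariants whose size is independent of the program (Section 6).

The upper bounds hold for countable MDPs with nonnegative total rewards and finite values. As in [23], guards and expressions may be arbitrary functions of the state. We do not claim that they are computable.

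## 2 Overview

### 2.1 State of the Art: One Objective or One Input

The robot of [23] trades its remaining time against the probability of reaching a goal. The distance to the goal is an input. For either objective alone, one determinization is optimal for all distances. For both objectives, the mixed determinization in [23] is synthesized for distance 5.

As the distance grows, the optimal time grows without bound and the optimal probability tends to zero. A fixed additive error is then very strict for one objective and vacuous for the other. Like Ornstein, we measure error relatively.

### 2.2 From One Input to All Inputs

Consider the following program, with natural numbers $u<v$ as input and with objectives $x$ and $y$.

```
{ k := u } [1/2] { k := v };
u := 0; v := 0;
if true -> { x := 2^k; y := 0 }
[] true -> { x := 0;   y := 2^(-k) }
```

The specification $g=(2^{v}/2,\ 2^{-u}/2)$ is achievable on each input: take the first branch if $k=v$ and the second if $k=u$.

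Now fix finitely many pure determinizations. By the pigeonhole principle, there are $u<v$, arbitrarily far apart, such that each determinization takes the same branch for $k=u$ as for $k=v$. On this input, each of them obtains a fraction $1+2^{u-v}$ of one bound and nothing of the other. No mixture obtains much more than half of both.

A ghost variable recording the outcome of the coin would repair this example. This leads to two questions.

> **(Q1)** *How much memory must each of finitely many determinizations have, so that their mixtures nearly meet a specification on all inputs?*
>
> **(Q2)** *How much memory is needed in total, counting the choice of the determinization?*

### 2.3 Storing a Weight in Finite Memory

With unbounded memory there is an easy solution: store a weight vector $w$ and maximize $w\cdot f$. The difficulty is that the ratios $w_i/w_j$ range over infinitely many orders of magnitude.

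Our answer to **(Q1)** abandons an objective as soon as its possible contribution to $w\cdot f$ is negligible. The remaining contributions are comparable, so the current state reveals the rough magnitude of the remaining weight ratios. It then suffices to store the exponents of the weights modulo a constant.

Our answer to **(Q2)** also discards precision. Where the optimal value is almost linear in $w$, a precise weight can be replaced by a coarser one. Weights only ever become coarser. Hence an execution of any length incurs only logarithmically many rounding errors.

## 3 Programs and Controllers

### 3.1 Markov Decision Processes

An MDP has a countable set of states, a finite nonempty set of actions in each state, transition probabilities $P(s,a,s')$, and rewards $\mathrm{rew}(s,a)\in\mathbb R^n_{\ge0}$. Some states are *inputs*. A *scheduler* $\pi$ chooses actions, possibly at random and depending on the history. Its vector of expected total rewards from $s$ is $\mathrm{val}^\pi(s)$.

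A *weight* is a nonzero vector $w\in\mathbb R^n_{\ge0}$. Let
$$V_w(s)=\sup_\pi\, w\cdot \mathrm{val}^\pi(s),$$
and write $V_i$ when $w$ is the $i$-th unit vector. **Throughout, we assume $V_i(s)<\infty$ for all $i$ and $s$.** The function $w\mapsto V_w(s)$ is monotone, positively homogeneous and subadditive.

For a nonempty bounded set $B\subseteq\mathbb R^n_{\ge0}$, let $\mathrm{hull}(B)$ be its smallest closed, convex, downward closed superset in $\mathbb R^n_{\ge 0}$. The *almost achievable points* at $s$ are
$$X(s)=\mathrm{hull}\{\mathrm{val}^\pi(s)\mid \pi\},$$
so that $V_w(s)=\max_{x\in X(s)}w\cdot x$.

**Lemma 3.1 (Scalarization).** *A vector $x\ge0$ lies in $\mathrm{hull}(B)$ iff $w\cdot x\le\sup_{y\in B}w\cdot y$ for every weight $w$.*

*Proof.* Necessity is clear. If $x\notin\mathrm{hull}(B)$, separate $x$ strictly from the closed convex set $\mathrm{hull}(B)-\mathbb R^n_{\ge0}$. A linear functional bounded above on this set has nonnegative coefficients. ∎

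We use the following classical result, applied to the scalar reward $w\cdot\mathrm{rew}$.

**Theorem 3.2 (Ornstein [19]; see also [22, §7.2]).** *For every weight $w$ and every $\eta>0$, there is a deterministic memoryless scheduler $\pi_w$ with $w\cdot\mathrm{val}^{\pi_w}(s)\ge(1-\eta)V_w(s)$ for all $s$.*

A pGCL program $C$ with postexpectations $f=(f_1,\dots,f_n)$ induces an MDP. Its states are the pairs of a control location and a program state $\sigma$ that can be reached from an input with positive probability. Termination in $\sigma$ pays $f(\sigma)$ once. Our assumption holds whenever each $\mathsf{wp}[C](f_i)$ is finite on all inputs.

At an input, $V_w$ equals $\mathsf{wp}[C](w\cdot f)$. By [23, Theorem 7.1] and Lemma 3.1, $X$ is therefore the multiobjective preexpectation $\mathsf{mop}[C](\mathrm{dwc}\{f\})$.

### 3.2 Determinizations with a Ghost Variable

**Definition 3.3 (Controllers).** A *controller* with $m$ *modes* selects an action as a function of the current state $s$ and mode $q\in\{1,\dots,m\}$. After a transition to $s'$, it selects the next mode as a function of $(s,q,s')$. A *randomized* controller may make both selections at random, and its update may also read the action. We write $\mathrm{val}^c(s,q)$ for the value vector of controller $c$ started in state $s$ and mode $q$.

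For a program, a controller is a determinization with one ghost variable $q$. The strengthened guards read $q$. Each control-flow edge either keeps the program state or changes it deterministically, so the mode update is an ordinary assignment on that edge. Controllers with one mode are the pure determinizations of [23].

**Definition 3.4 (Portfolios).** A *portfolio* $\mathcal P$ is a finite nonempty set of controllers. Let
$$Y^{\mathcal P}(s)=\mathrm{hull}\{\mathrm{val}^c(s,q)\mid c\in\mathcal P,\ q\text{ a mode of }c\}.$$
A *specification* $g$ assigns a vector to each input. It is *feasible* if $g(s)\in X(s)$ for all inputs $s$. The portfolio *meets* $\alpha g$ if $\alpha g(s)\in Y^{\mathcal P}(s)$ for all inputs. It is an *$\alpha$-cover* if $\alpha X(s)\subseteq Y^{\mathcal P}(s)$ for all states.

A portfolio meeting $\alpha g$ yields one finite program with expected outcome at least $\alpha g$ on every input. This program draws a controller and a mode, with input-dependent probabilities, and then runs that controller. An $\alpha$-cover meets $\alpha g$ for every feasible $g$, and only the initial probabilities depend on $g$.

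> **Problem 1.** Given $n$ and $\varepsilon$, for which $N$ and $m$ does every MDP have a $(1-\varepsilon)$-cover by $N$ controllers with $m$ modes each?

Our upper bounds use deterministic controllers. Our lower bounds allow randomized ones and hold for a single fixed specification.

## 4 Synthesis with One Flag per Objective

### 4.1 Tracking Weights

We identify proportional weights. A weight $w$ is *live* at $s$ if $V_w(s)>0$. In that case, the *loss* of $x\in X(s)$ is
$$\mathrm{loss}_s(w,x)=1-\frac{w\cdot x}{V_w(s)}\in[0,1].$$

Fix $\lambda\ge0$, $\eta\in(0,1)$, and a set $\Lambda$ of weights, each with a *rank* in $\{0,\dots,R\}$. For each $w\in\Lambda$, fix a scheduler $\pi_w$ as in Theorem 3.2.

**Definition 4.1 (Substitution).** Let $w\in\Lambda$ be live at $s$. A *substitute* for $w$ at $s$ is a live weight $w'\in\Lambda$ of smaller rank such that
$$\mathrm{loss}_s(w,x)\le(1+\lambda)\,\mathrm{loss}_s(w',x)+\eta\qquad\text{for all }x\in X(s).\tag{1}$$
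A *substitution rule* declares, at each state, some live weights *active*, and assigns a substitute to every other live weight.

A scheduler *tracks* $w$ if it behaves as follows. It holds a current weight, initially $w$. In each state, it applies the rule as long as the current weight is live and not active. If it arrives at an active weight $w'$, it plays the action of $\pi_{w'}$. Once the current weight is not live, it may behave arbitrarily.

**Lemma 4.2 (Tracking).** *If $w$ is live at $s$ and $\pi$ tracks $w$ from $s$, then*
$$\mathrm{loss}_s(w,\mathrm{val}^\pi(s))\le2\eta(R+1)(1+\lambda)^R.$$

*Proof.* Put $\gamma_{-1}=0$ and $\gamma_r=(1+\lambda)\gamma_{r-1}+2\eta$. Then $\gamma_R$ is at most the claimed bound. We show by induction on the rank $r$ of $w$ that the loss is at most $\gamma_r$. We may assume $\gamma_r<1$. Let $\kappa=1-\gamma_r+\eta\in(0,1)$.

First, let $s'$ be a state at which $w$ is not active. Every scheduler tracking $w$ from $s'$ earns weighted value at least $\kappa V_w(s')$. This is trivial if $w$ is not live. Otherwise the scheduler also tracks the substitute of $w$, and the claim follows from the induction hypothesis and (1).

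Now let $\tau$ be the first time at which $w$ is not active. Before $\tau$, the scheduler $\pi$ agrees with $\pi_w$. Hence
$$
\begin{aligned}
w\cdot\mathrm{val}^\pi(s)&\ge\mathbb E_s^{\pi_w}\Big[\sum_{t<\tau}w\cdot\mathrm{rew}(s_t,a_t)+[\tau<\infty]\,\kappa V_w(s_\tau)\Big]\\
&\ge\kappa\; w\cdot\mathrm{val}^{\pi_w}(s)\ \ge\ \kappa(1-\eta)V_w(s)\ \ge\ (1-\gamma_r)V_w(s).
\end{aligned}
$$
The second step holds because $\pi_w$ earns at most $V_w(s_\tau)$ from $s_\tau$. ∎

Call $\Lambda$ *$\varepsilon$-dense* if for every weight $w$, some $w'\in\Lambda$, suitably scaled, satisfies $(1-\varepsilon/2)w\le w'\le w$.

**Corollary 4.3.** *Let $\Lambda$ be $\varepsilon$-dense and let $2\eta(R+1)(1+\lambda)^R\le\varepsilon/2$. Suppose that for each state $s$ and each weight active at $s$, some controller in $\mathcal P$ tracks that weight from $s$ when started in a suitable mode. Then $\mathcal P$ is a $(1-\varepsilon)$-cover.*

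*Proof.* Let $w$ be any weight live at $s$, and choose $w'$ by density. Then $w'$ is live, and substitution leads from $w'$ to an active weight. A controller tracking the latter also tracks $w'$. Its value vector $x$ satisfies
$$w\cdot x\ge w'\cdot x\ge(1-\varepsilon/2)V_{w'}(s)\ge(1-\varepsilon)V_w(s).$$
Weights that are not live impose no condition. Lemma 3.1 concludes the proof. ∎

### 4.2 The Flag Construction

A live weight $w$ is *balanced* at $s$ if $w_iV_i(s)\ge\eta V_w(s)$ for all $i$ in its support.

If $w$ is live and unbalanced, *drop* a violating coordinate by setting it to zero. The result $w'$ satisfies $w'\le w$, and subadditivity gives $V_{w'}(s)\ge(1-\eta)V_w(s)>0$. Therefore
$$\mathrm{loss}_s(w,x)\le\mathrm{loss}_s(w',x)+\eta\qquad\text{for all }x\in X(s).\tag{2}$$

**Theorem 4.4 (Ornstein's Theorem for Multiple Objectives).** *Let $\varepsilon\in(0,1)$. Every MDP with $n$ nonnegative objectives and finite values has a $(1-\varepsilon)$-cover by at most*
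$$\big(1+5\varepsilon^{-1}\ln(4n/\varepsilon)\big)^{n-1}$$
*controllers with $2^n-1$ modes each. The modes are the nonempty sets of objectives, and updates only remove objectives.*

*Proof.* Let $b=1+\varepsilon/2$, $\eta=\varepsilon/(4n)$ and $\lambda=0$. Let $\Lambda$ consist of the weights whose nonzero coordinates have the form $w_i=b^{k_i}$ with $k_i\in\mathbb Z$. This set is $\varepsilon$-dense. Give $w$ the rank $|\mathrm{supp}\,w|-1$, so that $R=n-1$ and $2\eta(R+1)=\varepsilon/2$. Declare the balanced weights active, and substitute by dropping. By (2), this is a substitution rule.

Let $w$ be active at $s$, with support $I$. For $i\in I$ we have $\eta V_w(s)\le w_iV_i(s)\le V_w(s)$. Thus
$$\eta\le b^{k_i-k_j}\,\frac{V_i(s)}{V_j(s)}\le\frac1\eta\qquad\text{for all } i,j\in I.$$
So $k_i-k_j$ lies in an interval that is determined by $s,i,j$ and is shorter than
$$L=\lfloor2\log_b(1/\eta)\rfloor+1\le1+5\varepsilon^{-1}\ln(4n/\varepsilon).$$
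Consequently $s$, $I$ and the residues of the $k_i-k_j$ modulo $L$ determine $w$ up to scaling.

For each $\rho\in(\mathbb Z/L)^n$ with $\rho_1=0$, define a controller $c_\rho$. In state $s$ and mode $I$, it decodes the unique active weight $w$ with support $I$ and $k_i-k_j\equiv\rho_i-\rho_j$ for all $i,j\in I$. It plays the action of $\pi_w$.

If $w$ is live at the next state, the controller drops coordinates according to the rule and takes the remaining support as its new mode. Dropping preserves the congruences, so the next decoding is correct. If $w$ is not live, the controller keeps its mode. If there is no weight to decode, it plays any action and keeps its mode.

Every active weight matches some $\rho$ and is tracked by $c_\rho$. Corollary 4.3 applies to these $L^{n-1}$ controllers. ∎

For $n=1$, the theorem gives one controller with one mode, as in Theorem 3.2. The construction uses only single-objective values and determinizations. Unlike the exact synthesis recipe of [23], it needs neither exposed points nor optimal determinizations.

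### 4.3 Necessity of the Flags

Fewer modes cannot be compensated by a larger finite portfolio, even one whose size depends on the program.

**Theorem 4.5 (Memory Lower Bounds).** *Let $n\ge2$. For each of the following statements, there are a loop-free program, postexpectations bounded by $1$, and a feasible specification $g$ for which it holds. Portfolios may contain randomized controllers.*

1. *No portfolio of controllers with one mode meets $\alpha g$ for any $\alpha>1/n$.*
2. *For some $\varepsilon_n>0$, no portfolio of controllers with $2^n-2$ modes meets $(1-\varepsilon_n)g$.*
3. *For a given $\alpha\in(0,1)$ and $n\ge\lceil 4/\alpha\rceil$, every portfolio meeting $\alpha g$ contains a controller with at least $\frac\alpha2\exp\!\big(\frac{\alpha^2}{8}\lfloor n/\lceil4/\alpha\rceil\rfloor\big)$ modes.*

The proof is in Appendix A. It replaces the pigeonhole argument of Section 2.2 by Ramsey's theorem. This yields one controller and one state at which every nonempty set of objectives is, for some input, the set that matters.

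The factor in (1) is tight. Mixing the $n$ single-objective schedulers of Theorem 3.2 uniformly gives at least $(1-\eta)V_i/n$ in every coordinate. Statement (2) and Theorem 4.4 answer **(Q1)**: the number of modes is exactly $2^n-1$. By (3), even a constant factor requires exponentially many modes.

## 5 Synthesis with the Fewest Modes

A portfolio of $N$ controllers with $m$ modes is also a single controller with $Nm$ modes, part of whose memory is never overwritten. Allowing all memory to be overwritten halves the exponent of $1/\varepsilon$. The proofs for this section are in Appendix B.

**Theorem 5.1 (Total Memory).** *Let $\varepsilon\in(0,1/2]$. Every MDP with $n$ nonnegative objectives and finite values has a $(1-\varepsilon)$-cover by one controller with*
$$O_n\big(\varepsilon^{-(n-1)/2}\log^{3n+1}(1/\varepsilon)\big)$$
*modes. The implied constant depends only on $n$.*

The construction uses weights at logarithmically many levels of precision, chosen independently of the MDP. At a given state, the relevant weights are covered by about $\varepsilon^{-(n-1)/2}$ convex cells on which $V_w$ is almost linear. Consider one level. If a cell is large, each of its weights has a substitute on a coarser level. If a cell is small, it contains few weights of that level. In both cases, few weights remain active.

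One family of inequalities shows that both constructions have the optimal exponent.

**Theorem 5.2 (Size Lower Bounds).** *For each $n\ge2$, there are a program with bounded postexpectations and a feasible specification $g$ with the following property. If $\varepsilon\in(0,1/2]$ and $N$ randomized controllers with $m$ modes meet $(1-\varepsilon)g$, then for every integer $K\ge1$,*
$$N\,m^K\ \ge\ c_{n,K}\;\varepsilon^{-(n-1)(1-2^{-K})},$$
*where $c_{n,K}>0$ depends only on $n$ and $K$.*

Taking $K=1$ gives $Nm=\Omega_n(\varepsilon^{-(n-1)/2})$. This answers **(Q2)**: in the worst case, the ghost variable needs
$$\tfrac{n-1}{2}\log_2(1/\varepsilon)+O_n(\log\log(1/\varepsilon))$$
bits as $\varepsilon\to0$.

Fixing $m$ and letting $K$ be arbitrary gives $N\ge\varepsilon^{-(n-1)+o(1)}$. This matches Theorem 4.4.

## 6 Polytope Invariants

The calculus of [23] reasons with invariants whose values are arbitrary convex sets. Our constructions yield approximating invariants with a bounded description at each state. We state this for the multiobjective Bellman operator
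$$\Phi(Y)(s)=\mathrm{hull}\Big\{\mathrm{rew}(s,a)+\sum_{s'}P(s,a,s')\,y_{s'}\ \Big|\ a\text{ an action at }s,\ y_{s'}\in Y(s')\Big\},$$
writing $\sqsubseteq$ for pointwise inclusion.

**Corollary 6.1.** *Let $\varepsilon\in(0,1/2]$. For every MDP with finite values, there are a subinvariant $Y\sqsubseteq\Phi(Y)$ and a superinvariant $\Phi(U)\sqsubseteq U$ with*
$$(1-\varepsilon)X\sqsubseteq Y\sqsubseteq X\sqsubseteq U\sqsubseteq(1+\varepsilon)X.$$
*Each $Y(s)$ is the hull of $O_n(\varepsilon^{-(n-1)/2}\log^{3n+1}(1/\varepsilon))$ points. Each $U(s)$ is defined by $O_n((\varepsilon^{-1}\log(1/\varepsilon))^{n-1})$ linear inequalities.*

*Proof.* Take $Y=Y^{\{c\}}$ for the controller $c$ of Theorem 5.1. Unfolding one step of $c$ shows that each $\mathrm{val}^c(s,q)$ lies in $\Phi(Y)(s)$.

For $U$, take $\Lambda,b,\eta,L$ from the proof of Theorem 4.4, and let
$$U(s)=\{x\ge0\mid w\cdot x\le(1+\eta)^{|\mathrm{supp}\,w|-1}V_w(s)\text{ for all }w\in\Lambda\}.$$
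Clearly $X\sqsubseteq U$. The scalar Bellman inequality $w\cdot\mathrm{rew}(s,a)+\sum_{s'}P(s,a,s')V_w(s')\le V_w(s)$ gives $\Phi(U)\sqsubseteq U$. Rounding an arbitrary weight up to $\Lambda$ and applying Lemma 3.1 gives $U\sqsubseteq b(1+\eta)^{n-1}X\sqsubseteq(1+\varepsilon)X$.

Finally, we count the inequalities. Those for weights that are not live follow from the $n$ inequalities $x_i\le V_i(s)$. If $w$ is live and unbalanced, and $w'$ arises by dropping $i$, then the inequality for $w$ follows from that for $w'$ together with $w_ix_i\le\eta V_w(s)$. Only the active weights remain, and there are at most $(2^n-1)L^{n-1}$ of them. ∎

## 7 Related Work

The setting and the notion of mixed determinization are those of Verscht et al. [23], who build on the single-objective synthesis of Batz et al. [3]. Weighted sums are a standard tool in multiobjective model checking [11].

Finite mixtures are well understood for a *fixed* initial state or distribution. Main and Randour [17] treat general payoffs and history-dependent pure strategies. Piunovskiy and Zhang [21] and Dufour and Prieto-Rumeau [8] obtain finite mixtures of deterministic stationary policies under absorption-type assumptions. For finite MDPs, Etessami et al. [9] approximate Pareto curves in the sense of Papadimitriou and Yannakakis [20], and Delgrange et al. [6] study pure strategies with bounded memory. We know of no earlier bound that is independent of the model and gives relative guarantees for several objectives from all initial states.

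**Strategy complexity.** Closest in spirit is the work of Kiefer et al. [15] on countable stochastic reachability games. There, uniformly near-optimal memoryless strategies may fail to exist, while one bit suffices for finite action sets. The number $2^n-1$ also occurs in generalized reachability games [10], where memory records the targets already visited. Its cause here is different, since our lower bounds pay all rewards at termination. Chen et al. [5] use vertices of Pareto approximations as memory elements.

**Techniques.** The exponent $(n-1)/2$ for one convex body is due to Dudley [7] and to Bronshtein and Ivanov [4]. Rescaling a body to obtain relative error is familiar from $\varepsilon$-kernels [1], and avoiding accumulated error under repeated unions is the theme of mergeable summaries [2]. Our levels of precision come from known sampling theorems [12, 13, 16]. Using Ramsey's theorem to make an algorithm insensitive to numerical values goes back at least to Yao [24]; see also [18].

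## 8 Conclusion

For nonnegative objectives with finite values, one finite refinement of a probabilistic program meets any feasible specification up to $1-\varepsilon$ on all inputs. Mixing alone does not suffice, but one flag per objective does. The total memory need hardly exceed what a single Pareto front requires.

**Limitations and future work.** A polylogarithmic gap remains between Theorems 5.1 and 5.2. We have not determined the best factor for a number of modes strictly between $1$ and $2^n-1$. Our constructions take single-objective values and determinizations as given, and these need not be computable. Infinite values, minimized objectives, continuous sampling and demonic choice are not covered.

## A Omitted Proofs of Section 4

For $a\in\mathbb R^n$ and $I\subseteq\{1,\dots,n\}$, write $a(I)=\sum_{i\in I}a_i$. Let $A\subseteq[0,1]^n$ be finite and nonempty, and let $\mathcal I$ be a family of sets of objectives. Define
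$$H=\sum_{I\in\mathcal I}\max_{a\in A}a(I),\qquad H_m=\max_{a^1,\dots,a^m\in A}\ \sum_{I\in\mathcal I}\max_{q\le m}a^q(I).$$

**Lemma A.1.** *There are a loop-free program with postexpectations bounded by $1$ and a feasible specification $g$ such that the following holds. If a portfolio of randomized controllers with $m$ modes meets $\alpha g$, then $\alpha H\le H_m$.*

*Proof.* **The program.** The input is a tuple of natural numbers
$$y=(u_1<v_1<u_2<v_2<\dots<u_n<v_n).$$
The program picks $I\in\mathcal I$ uniformly at random. It sets $k_i:=u_i$ for $i\in I$ and $k_i:=v_i$ otherwise. Call the resulting vector $k(y,I)$. The branches then rejoin, and all variables except $k$ are reset to zero. Finally, the program nondeterministically picks $a\in A$. The postexpectations are $f_i=2^{-k_i}a_i$.

Let $g(y)$ be the value vector obtained by choosing, in branch $I$, a maximizer of $a(I)$. Let $g=0$ on ill-formed inputs. Then $g$ is feasible.

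**One input.** Consider the weight $w_i=2^{u_i}$. In branch $I$,
$$w\cdot f=a(I)+\sum_{i\notin I}2^{u_i-v_i}a_i.$$
In particular, $w\cdot g(y)\ge H/|\mathcal I|$.

Let $\bar a(c,k,q)\in\mathrm{conv}\,A$ be the expected choice of controller $c$ when it reaches the nondeterministic choice with vector $k$ and mode $q$. Put
$$F(c,k,I)=\max_q\ \bar a(c,k,q)(I)\in[0,n].$$
The portfolio meets $\alpha g$, so some controller $c(y)$, in some initial mode, has weighted value at least $\alpha\, w\cdot g(y)$. Therefore
$$\alpha H\le\sum_{I\in\mathcal I}F\big(c(y),k(y,I),I\big)+|\mathcal I|\sum_i2^{u_i-v_i}.\tag{3}$$

The function maximized in the definition of $H_m$ is convex. Its maximum over $(\mathrm{conv}\,A)^m$ is thus also $H_m$. Hence, for all $c$ and $k$,
$$\sum_{I\in\mathcal I}F(c,k,I)\le H_m.\tag{4}$$

**All inputs.** Fix $\delta>0$. Color each input $y$ by $c(y)$ together with the integers $\lfloor F(c(y),k(y,I),I)/\delta\rfloor$ for $I\in\mathcal I$. This is a finite coloring of the $2n$-element subsets of $\mathbb N$. By Ramsey's theorem, there is an infinite set all of whose $2n$-element subsets have the same color. Let $c$ be the controller of that color.

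From this set, pick
$$l_1<k_1<h_1<l_2<k_2<h_2<\dots<l_n<k_n<h_n$$
with consecutive gaps at least $\log_2(1/\delta)$. For $I\in\mathcal I$, let $y_I$ be the input with
$$(u_i,v_i)=\begin{cases}(k_i,h_i)&\text{if }i\in I,\\ (l_i,k_i)&\text{otherwise.}\end{cases}$$
Then $k(y_I,I)=k$ for every $I$.

Let $y$ be any one of these inputs. Since $y$ and $y_I$ have the same color,
$$F(c,k(y,I),I)\le F(c,k,I)+\delta\qquad\text{for every }I\in\mathcal I.$$
By (3) and (4), $\alpha H\le H_m+|\mathcal I|(n+1)\delta$. Let $\delta\to0$. ∎

*Proof of Theorem 4.5.* We apply Lemma A.1 three times.

(1) Let $A$ be the set of unit vectors and $\mathcal I$ the family of singletons. Then $H=n$ and $H_1=1$.

(2) Let $\mathcal I$ consist of all nonempty sets, and let $A=\{\mathbf 1_I/\sqrt{|I|}\mid I\in\mathcal I\}$. By the equality case of the Cauchy–Schwarz inequality, $\mathbf 1_I/\sqrt{|I|}$ is the only maximizer of $a(I)$ in $A$. Any $2^n-2$ vectors miss one of these maximizers. So $H_{2^n-2}<H$, and any positive $\varepsilon_n<1-H_{2^n-2}/H$ works.

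(3) Let $d=\lceil4/\alpha\rceil$ and $\ell=\lfloor n/d\rfloor$. Consider words of length $\ell$ over $d$ letters. By Hoeffding's inequality, a random word agrees with a fixed word in more than $\alpha\ell/2$ positions with probability at most $e^{-\alpha^2\ell/8}$. A maximal set of words with pairwise agreement at most $\alpha\ell/2$ therefore has at least $e^{\alpha^2\ell/8}$ elements.

Identify $d\ell$ of the objectives with pairs of a position and a letter. The words then form a family $\mathcal I$ of $\ell$-element sets. With $A=\{\mathbf 1_I\mid I\in\mathcal I\}$, we get $H=|\mathcal I|\ell$ and $H_m\le m\ell+|\mathcal I|\alpha\ell/2$. Thus $\alpha H\le H_m$ implies $m\ge\alpha|\mathcal I|/2$. ∎

## B Omitted Proofs of Section 5

In this appendix, constants hidden by $O(\cdot)$ depend only on $n$.

### B.1 Auxiliary Results

We use three published facts.

- **Polytope approximation [4].** For $k\le n$ and $t\in(0,1)$, every nonempty compact convex subset of $[0,1]^k$ is within Hausdorff distance $t$ of a polytope with $O(t^{-(k-1)/2})$ vertices.
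- **John's theorem [14].** Every convex body $G\subseteq\mathbb R^n$ contains an ellipsoid of volume at least $n^{-n}\,\mathrm{vol}\,G$ and is contained in one of volume at most $n^n\,\mathrm{vol}\,G$.
- **Relative approximation [12, 16].** Let $\mu$ be the uniform distribution on $[1,2)^n$ and let $p\in(0,1/2)$. Since ellipsoids have bounded VC dimension, there is a multiset of $O(p^{-1}\log(1/p))$ points in $[1,2)^n$ whose empirical distribution $\hat\mu$ satisfies $|\hat\mu(E)-\mu(E)|\le\frac12\max(\mu(E),p)$ for every ellipsoid $E$.

**Lemma B.1.** *For every $j\ge0$, there is a finite set $Z_j\subseteq[1,2)^n$ with the following properties. For every nonempty $I\subseteq\{1,\dots,n\}$ and every convex $G\subseteq[1,2)^I$:*

*(a) if $\mathrm{vol}\,G\ge2^{-j}$, then $z|_I\in G$ for some $z\in Z_j$;*

*(b) at most $O\big((j+1)(1+2^j\,\mathrm{vol}\,G)\big)$ points $z\in Z_j$ satisfy $z|_I\in G$.*

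*Proof.* The cylinder over $G$ in $[1,2)^n$ is convex and has the same volume, so we may assume $I=\{1,\dots,n\}$. Let $Z_j$ be the set of points of a relative approximation for $p=n^{-n}2^{-j-2}$. The multiset has $O((j+1)2^j)$ elements.

In (a), $G$ contains an ellipsoid $E$ of volume at least $p$, so $\hat\mu(E)>0$. In (b), $G$ lies in an ellipsoid of volume at most $n^n\,\mathrm{vol}\,G+p$. This also holds if $\mathrm{vol}\,G=0$. Hence $\hat\mu(G)\le\frac32(n^n\,\mathrm{vol}\,G+p)$. ∎

### B.2 Proof of Theorem 5.1

**Weights.** Set
$$J=\lceil n\log_2(4/\varepsilon)\rceil,\quad R=n-1+J,\quad\lambda=\frac1{R+1},\quad\theta=\frac\lambda3,\quad\eta=\frac{\varepsilon}{12(R+1)}.$$
Since $(1+\lambda)^R<3$, we have $2\eta(R+1)(1+\lambda)^R\le\varepsilon/2$.

A vector with nonempty support $I$ *comes from* $Z_j$ if its nonzero coordinates are $w_i=2^{k_i}z_i$, for integers $k_i$ and one point $z\in Z_j$. Let $\Lambda$ consist of the weights that have a representative coming from some $Z_j$ with $j\le J$. The least such $j$ is the *level* of the weight, and its rank is $|I|-1+j$. Dropping a coordinate stays in $\Lambda$ and lowers the rank.

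A *box* is a set $Q=\prod_{i\in I}[2^{k_i},2^{k_i+1})$ of vectors with support $I$. We measure the volume of subsets of $Q$ relative to $Q$, so that Lemma B.1 applies in every box. Any $w,y\in Q$ satisfy $y\le2w$.

The set $\Lambda$ is $\varepsilon$-dense. Indeed, let $w$ lie in the box $Q$. The convex set $(1-\frac\varepsilon4)w+\frac\varepsilon4Q\subseteq Q$ has volume at least $2^{-J}$. It thus contains a vector $w'$ coming from $Z_J$, and $(1-\frac\varepsilon4)w\le w'\le(1+\frac\varepsilon4)w$. Dividing $w'$ by $1+\frac\varepsilon4$ gives the required inequalities.

**The controller.** Declare a live weight active at $s$ iff it has no substitute at $s$. Assign any substitute to each other live weight. Suppose that at most $M$ weights are active at each state, and number them separately for each state.

In state $s$ and mode $q$, the controller plays the action of $\pi_w$, where $w$ is the $q$-th active weight at $s$. After moving to $s'$, it applies the rule to $w$ and stores the number, at $s'$, of the resulting active weight. If there is no $q$-th weight, or if $w$ is not live at $s'$, the unspecified choices are arbitrary.

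By Corollary 4.3, this controller is a $(1-\varepsilon)$-cover with $M$ modes. It remains to bound $M$.

**Few boxes matter.** Fix a state $s$ and a support $I$ of some active weight. We omit $s$ from $V_w(s)$. By (2), active weights are balanced, so $V_i>0$ for all $i\in I$.

Represent each active weight of level $j$ by a vector coming from $Z_j$, and scale it by a power of two so that $1\le V_w<2$. It still comes from $Z_j$. Balance gives $\eta\le w_iV_i<2$ for $i\in I$. So the representatives with support $I$ lie in $O(\log^n(1/\eta))$ boxes. Fix a box $Q$ containing one of them. Every $y\in Q$ satisfies $y_iV_i<4$.

**Almost linear cells.** The set
$$X_I=\{(x_i/V_i)_{i\in I}\mid x\in X(s)\}$$
is a compact convex subset of $[0,1]^I$. Its support function at $(y_iV_i)_{i\in I}$ equals $V_y$.

Approximate $X_I$ by a polytope within Hausdorff distance $\eta/(12\sqrt n)$. Its vertices give $O(\eta^{-(n-1)/2})$ linear functions $\varphi$ such that
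$$|V_y-\max_\varphi\varphi(y)|\le\eta/3\qquad\text{for all }y\in Q.$$
Let $G_\varphi$ be the set of $y\in Q$ at which $\varphi$ attains this maximum. These *cells* are convex and cover $Q$.

**Substitutes within a cell.** Let $w\in G_\varphi$ be one of our representatives. Let $y\in G_\varphi$ and $w'=(1-\theta)w+\theta y$. We claim that $w'$ is live and satisfies (1).

By linearity of $\varphi$,
$$V_{w'}\ge\varphi(w')-\eta/3\ge(1-\theta)V_w+\theta V_y-2\eta/3.$$
For $x\in X(s)$, subtract $w'\cdot x$ and use $V_y\ge y\cdot x$ to obtain
$$(1-\theta)(V_w-w\cdot x)\le(V_{w'}-w'\cdot x)+2\eta/3.$$
Moreover $(1-\theta)w\le w'\le(1+\theta)w$, so $0<V_{w'}\le(1+\theta)V_w$. Divide by $(1-\theta)V_w$, and use $V_w\ge1$ and $\theta\le1/3$:
$$\mathrm{loss}_s(w,x)\le\frac{1+\theta}{1-\theta}\,\mathrm{loss}_s(w',x)+\frac{2\eta}{3(1-\theta)}\le(1+\lambda)\,\mathrm{loss}_s(w',x)+\eta.$$
This proves the claim.

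**Counting.** Suppose that $G_\varphi$ contains the representative $w$ of an active weight of level $j$. Then
$$\mathrm{vol}\,G_\varphi<\theta^{-n}\,2^{-(j-1)}.$$
For $j=0$ this is trivial. If it failed for some $j\ge1$, the convex set $(1-\theta)w+\theta G_\varphi\subseteq Q$ would have volume at least $2^{-(j-1)}$. By Lemma B.1(a), it would contain a vector coming from $Z_{j-1}$. By the claim, this vector would be a substitute for $w$, contradicting that $w$ is active.

By Lemma B.1(b), the cell therefore contains $O((j+1)\theta^{-n})$ representatives of active weights of level $j$. Summing over supports, boxes, cells and levels yields
$$M=O\big(\log^n(1/\eta)\cdot\eta^{-(n-1)/2}\cdot J^2\,\theta^{-n}\big).$$
Each of $J$, $1/\theta$, $\varepsilon/\eta$ and $\log(1/\eta)$ is $O(\log(1/\varepsilon))$. Thus
$$M=O\big(\varepsilon^{-(n-1)/2}\log^{(5n+3)/2}(1/\varepsilon)\big),$$
and $(5n+3)/2\le3n+1$. ∎

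### B.3 Proof of Theorem 5.2

**The program.** Let $d=n-1$. An input consists of a rational point $\xi\in[0,1)^d$ and positive integers $e$ and $K$. Put
$$r_i=2^{-\lfloor e(1-2^{-i})\rfloor}\qquad\text{for }i=0,\dots,K.$$
The program picks $i\in\{0,\dots,K-1\}$ uniformly at random. It stores the side $r=r_i$ and the lower corner $o$ of the half-open dyadic cube of that side containing $\xi$. It resets all other variables to zero. It then nondeterministically picks a rational $p\in[0,1]^d$, using a loop that enumerates these points and may stop at any of them.

The postexpectations are
$$f=\big(p_1,\dots,p_d,\ 2d-o\cdot p-\tfrac r2\|p\|^2\big)\in[0,2d]^n,$$
extended by $0$ to ill-formed states. For the weight $w=(\xi,1)$,
$$w\cdot f=2d+\frac{\|\xi-o\|^2}{2r}-\frac{\|\xi-(o+rp)\|^2}{2r}.\tag{5}$$
So $o+rp$ is a *guess* of $\xi$, and its squared error is penalized. We count a run that never leaves the loop as guessing $o$, which only overestimates its reward.

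Let $g$ be the value vector obtained by always guessing correctly, and let $g=0$ on ill-formed inputs. Then $g$ is feasible and $w\cdot g\le3d$.

**Accuracy of the guesses.** Fix $K$ and $\varepsilon$, and choose $e$ with $2^{-e-1}<\varepsilon\le2^{-e}$. The definition of $r_i$ gives
$$r_0=1,\qquad\varepsilon r_i\le2r_{i+1}^2,\qquad r_K\le4\varepsilon^{1-2^{-K}}.$$

For each $\xi$, some controller $c(\xi)$, in some initial mode, has weighted value at least $(1-\varepsilon)\,w\cdot g$ on input $(\xi,e,K)$. Its expected penalty in (5) is at most $3d\varepsilon$. Conditional on any one $i$, it is therefore at most $3dK\varepsilon$.

Hence, for each $i<K$, there is a mode from which $c(\xi)$, started at the enumeration loop with the cube of side $r_i$ containing $\xi$, guesses with mean squared error at most
$$6dK\varepsilon r_i\le12dK\,r_{i+1}^2.$$
By Jensen's inequality, the mean guess is within distance $\sqrt{12dK}\,r_{i+1}$ of $\xi$. This mean guess depends only on the controller, the cube and the mode.

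**Counting.** Fix a controller $c$, and let $\Xi_c=\{\xi\mid c(\xi)=c\}$. Within each dyadic cube of side $r_i$, the set $\Xi_c$ is covered by $m$ balls of radius $\sqrt{12dK}\,r_{i+1}$. Each ball meets at most
$$B=(2\sqrt{12dK}+2)^d$$
dyadic cubes of side $r_{i+1}$. By induction on $i$, the set $\Xi_c$ meets at most $(Bm)^K$ cubes of side $r_K$.

The $N$ sets $\Xi_c$ together contain all rational points of $[0,1)^d$, so they meet all $r_K^{-d}$ such cubes. Therefore
$$N(Bm)^K\ge r_K^{-d}\ge4^{-d}\,\varepsilon^{-d(1-2^{-K})}.$$
This is the claim with $c_{n,K}=4^{-d}B^{-K}$. ∎
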